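# WORST-CASE GENERALIZATION ERROR IN BAYESIAN ESTIMATION: ITERATED LOGARITHMS FOR COMPACT ANALYTIC MODELS AND THE RATES OF THREE LAYERED NETWORKS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We classify the asymptotic forms of the Bayesian generalization error when the true distribution is an unknown member of the model. We assume an analytic log likelihood with an exponentially integrable envelope, a compact semianalytic parameter set, and a prior density bounded above and below. The largest error over all true parameters is then either $O(1/n)$ or asymptotic to $\kappa(\log\cdots\log n)/n$, where $\kappa>0$ and the logarithm is iterated finitely many times. Every number of iterations occurs. We also find the rate of every three layered tanh network without biases whose weight vectors range over unit balls. With two or more hidden units it is $(\log n)/n$ for all numbers of inputs and outputs, whereas the maximum likelihood estimator has error $O(1/n)$ uniformly.

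**KEY WORDS**

Generalization error, worst case, Bayesian estimation, three layered neural network, resolution of singularities, iterated logarithm.

## 1 Introduction

Layered neural networks and many other hierarchical models have degenerate Fisher information matrices. Their Bayesian generalization errors are often smaller than those of regular models with the same number of parameters. This comparison is made for one true distribution at a time. In this paper we ask what can be guaranteed for all true distributions at once.

Let $p(z|w)$ be a model with parameter $w\in W\subset\mathbb R^d$ and prior density $\psi(w)$. Let $z_1,\dots,z_n$ be independent samples from $p(z|w^*)$. Write $\langle\cdot\rangle_n$ for the average over the posterior density, which is proportional to $\psi(w)\prod_i p(z_i|w)$. The generalization error and the Kullback function are
$$G(n,w^*)=\mathbb E\log\frac{p(z|w^*)}{\langle p(z|w)\rangle_n},\qquad K(w^*,w)=\mathbb E\log\frac{p(z|w^*)}{p(z|w)},$$
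where $z$ is a new sample. For analytic models and smooth priors, Watanabe [1, 2] proved that
$$G(n,w^*)=\lambda/n+o(1/n)\tag{1}$$
for fixed $w^*$, where $-\lambda$ is the maximum pole of $\int K(w^*,w)^\zeta\psi(w)dw$.

Aoyagi and Watanabe [3] computed $\lambda$ for three layered networks with two hidden units. Further values and bounds are given in [4, 5]. In [3] this computation is called the direct problem. It is presented as a step toward the inverse problem of choosing a model and an algorithm when the truth is unknown. A basic quantity for the inverse problem is
$$R(n)=\sup_{w^*\in W}\ nG(n,w^*).$$
Formula (1) does not determine $R(n)$, because the worst parameter moves with $n$.

Watanabe and Amari [6] studied a simple layered model whose truth is at Kullback distance of order $1/n$ from the singularities. They found that the error stays below the regular value when the input dimension exceeds three. General upper bounds for posterior convergence rates, in terms of ratios of prior masses of balls, are given in [7, 8]. It is also known that consistent model selection loses the minimax rate [9]. These results do not give the asymptotic form of $R(n)$ for a singular model with a fixed positive prior density.

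We prove that, for compact analytic models, $R(n)$ is bounded or asymptotic to a constant times an iterated logarithm. Rates such as $\sqrt{\log n}$ and $(\log\log n)^2$ are therefore impossible, while $\log\log\log n$ and all further iterates do occur. We then determine the rate of the networks of [3], with weight vectors in unit balls, for all numbers of input, hidden and output units.

The statistical part of the proof adapts Watanabe's standard form of the likelihood [2] and his equations of states [10], making them uniform in $w^*$. The geometric part uses the preparation theorem for subanalytic functions and a rescaling argument for orders of growth.

We write $f\lesssim g$ for $f\le Cg$, $f\asymp g$ for $f\lesssim g\lesssim f$, $f\ll g$ for $f/g\to0$, and $f\sim g$ for $f/g\to1$. Set $\log_1=\log$ and $\log_{k+1}=\log\circ\log_k$.

## 2 Resolution of singularities

This section collects the geometric tools.

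**Theorem (Hironaka [11]).** *Let $f\not\equiv0$ be real analytic near a point of $\mathbb R^d$. There is a proper analytic map $\mu$ from a real analytic manifold onto a neighborhood of that point such that, in suitable coordinates centered at any point of the manifold, $f\circ\mu$ is a monomial times a nonvanishing analytic function.*

**Lemma 1.** *Let a Banach space $B$ be continuously and injectively embedded in a Hilbert space with norm $\|\cdot\|$. Let $F$ be a $B$-valued real analytic map near a compact set $X\subset\mathbb R^d$. Then there are $G_j\in B$ with $\sum_j\|G_j\|_B<\infty$ such that, for all $x\in X$,*
$$F(x)=\|F(x)\|\sum_jc_j(x)G_j,\qquad |c_j(x)|\le1 .$$
*In particular $\|F\|_B\lesssim\|F\|$ on $X$.*

*Proof.* There is nothing to prove where $F$ vanishes identically. Elsewhere apply the theorem to $\|F\|^2$. In each chart, $\|F(\mu(u))\|\asymp|u^\sigma|$ for a multi-index $\sigma$. The inner product of $F(\mu(u))$ with any fixed vector is analytic and $O(|u^\sigma|)$, so it is divisible by $u^\sigma$. By injectivity, $F(\mu(u))=u^\sigma\sum_\alpha G_\alpha u^\alpha$ in $B$.

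Shrink and rescale the chart so that it is the unit cube and $\sum_\alpha\|G_\alpha\|_B<\infty$. By properness, the images of finitely many charts cover $X$. List all their coefficients, multiplied by a large constant. ∎

Below, subanalytic means globally subanalytic.

**Theorem (preparation [12, 13]).** *Given finitely many subanalytic functions $f_j(p,y)$ with $y\in\mathbb R$, their domain has a finite partition into subanalytic cells with the following property. Each cell is either a graph over $p$ or has open intervals as fibers. On a cell of the second kind,*
$$f_j=a_j(p)\,x^{r_j}U_j(p,y),\qquad x=|y-\theta(p)|,$$
*where $a_j,\theta$ are subanalytic, the graph of $\theta$ misses the cell, $r_j\in\mathbb Q$, and $U_j\asymp1$.*

On such a cell $x$ ranges over an interval $(x_0(p),x_1(p))$ with $0\le x_0<x_1\le\infty$. We freely subdivide cells by subanalytic conditions.

Subanalytic volumes are polynomials in subanalytic functions and their logarithms [14]. We need a version without cancellation.

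**Lemma 2.** *Let $S_p$ be a subanalytic family of subsets of a fixed cube. Uniformly in $p$,*
$$\mathrm{Vol}(S_p)\asymp\sum_i g_i(p)\prod_j\bigl(1+|\log h_{ij}(p)|\bigr)$$
*for finitely many subanalytic functions $g_i\ge0$ and $h_{ij}>0$.*

*Proof.* Integrate the indicator function one variable at a time. It suffices to show that a finite integral of one term of this form is comparable to a sum of such terms.

By preparation, on each cell the term is zero or comparable to $a(p)x^r\prod_jL_j(x)$, where $L_j(x)=1+|\log(a_jx^{r_j})|$. After subdividing, each $L_j$ is affine in $\log x$. If $x_1\le2x_0$, the integral is comparable to $a(x_1-x_0)x_1^r\prod L_j(x_1)$. Suppose $x_1>2x_0$.

(i) If $r>-1$, then $x_1<\infty$ and the integral is comparable to $ax_1^{r+1}\prod L_j(x_1)$. Indeed $L_j(x)\le L_j(x_1)(1+|r_j|\log(x_1/x))$, and $L_j(x)\asymp L_j(x_1)$ on $[x_1/2,x_1]$.

(ii) If $r<-1$, then $x_0>0$ and the same holds with $x_0$ in place of $x_1$.

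(iii) If $r=-1$, then $0<x_0<x_1<\infty$ and the integral is comparable to $a\log(x_1/x_0)\prod L_j(\sqrt{x_0x_1})$. Indeed a positive affine function on an interval is at most twice its midpoint value, and at least half that value on the middle half. ∎

The next lemma is closely related to the polyhedrality of logarithmic limit sets [15].

**Lemma 3.** *Let $f_0,\dots,f_l$ be positive subanalytic functions on a set $X$. The image of $(\log f_0,\dots,\log f_l)$ is at finite Hausdorff distance from a finite union of closed polyhedra.*

*Proof.* Use induction on the number of variables, and prepare the $f_j$. Graphs are covered by the inductive hypothesis. On another cell, the image is within bounded distance of the set of vectors $(\log a_j+r_j\tau)_j$ with $\tau$ between $\log x_0$ and $\log x_1$.

Apply the inductive hypothesis to the functions $a_j,x_0,x_1$, omitting an endpoint that equals $0$ or $\infty$. Adjoining a coordinate $\tau$ between the endpoints, and taking a linear image, both preserve finite unions of polyhedra and finite Hausdorff distance. ∎

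Call a function *definable* if it is definable in the structure $\mathbb R_{\rm an,exp}$. We use the following facts.

* This structure is o-minimal [16]. Hence it has definable choice, and the germs of definable functions of $\beta\to\infty$ form an ordered field $\mathcal F$ closed under $\exp$, $\log$ and differentiation. Every germ has a limit in $[-\infty,\infty]$.
* Every germ is bounded by an iterate of $\exp$ [16]. Passing to inverse functions, every germ tending to $\infty$ exceeds some $\log_j\beta$.
* The volumes in Lemma 2 are definable [14].

If $g\in\mathcal F$ and $1\ll g\lesssim\log\beta$, then $d\log g/d\log\log\beta$ has a finite limit by l'Hôpital's rule. Consequently
$$g(\beta')\sim g(\beta)\quad\text{whenever}\quad\log\beta'\sim\log\beta.\tag{2}$$

## 3 Main Results

We make two assumptions.

**(A1)** The set $W\subset\mathbb R^d$ is compact, semianalytic, and the closure of its interior. The prior density satisfies $\psi\asymp1$ on $W$.

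**(A2)** The density of the model with respect to a probability measure $\nu$ is $p(z|w)=e^{\ell(z,w)}$. The functions $\ell(z,\cdot)$ extend holomorphically to a common complex neighborhood of $W$. There $|\ell(z,w)|\le\Gamma(z)$, where $\Gamma\ge1$ and $\int e^{s\Gamma}d\nu<\infty$ for all $s$.

**Main Theorem 1.** *Assume (A1) and (A2). Exactly one of the following holds.*

*(i) $R(n)$ is bounded.*

*(ii) There are an integer $k\ge1$ and a constant $\kappa>0$ such that $R(n)\sim\kappa\log_kn$.*

*The alternative and the values $k,\kappa$ are the same for all priors satisfying (A1). In both cases, any maximum likelihood estimator $\hat w\in W$ satisfies $\sup_{w^*}\mathbb E K(w^*,\hat w)=O(1/n)$.*

**Main Theorem 2.** *Every integer $k\ge1$ occurs in Main Theorem 1. For $k\ge2$ it occurs for a normal model with identity covariance, where $W$ is a union of $k$ disjoint boxes in $\mathbb R^{2k-1}$ and the mean is polynomial on each box.*

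Next consider the three layered network with $N$ input units, $H$ hidden units and $M$ output units:
$$f_w(x)=\sum_{i=1}^Ha_i\tanh(b_i\cdot x),\qquad W=\{a_i\in\mathbb R^M,\ b_i\in\mathbb R^N:\ |a_i|\le1,\ |b_i|\le1\}.$$
The input $x$ has a density $q$ with compact support, and the output is $y=f_w(x)+{}$standard normal noise. Condition (A2) holds with $\ell=y\cdot f_w-f_w\cdot f_w/2$ and $\Gamma=C(1+|y|)$.

**Main Theorem 3.** *For this network and any prior density $\psi\asymp1$, the following hold.*

*(a) The case $H=1$.*

*(i) If $N>M$ then $R(n)$ is bounded.*

*(ii) If $N=M$ then $R(n)\sim\log\log n$.*

*(iii) If $N<M$ then $R(n)\sim\frac{M-N}{2}\log n$.*

*(b) The case $H\ge2$. For all $M$ and $N$ there is $\kappa>0$ such that $R(n)\sim\kappa\log n$.*

**Example 1.** The model $y=a\tanh(bx)+\text{noise}$, with $|a|,|b|\le1$, has worst-case generalization error asymptotic to $(\log\log n)/n$.

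**Example 2.** Let $H=2$ and $N\ge M+1$, with the uniform prior. When the true function is zero, [3] gives $G\sim M/n$, well below the regular value $(M+N)/n$. By Main Theorem 3, the same learning machine has error of order $(\log n)/n$ at other true parameters, which depend on $n$.

## 4 Proof of Main Theorem 1

All constants are independent of $w^*$ and $n$. Define
$$V(w^*,t)=\frac{\mathrm{Vol}\{w\in W:K(w^*,w)\le t\}}{\mathrm{Vol}(W)},\qquad v=-\log V.$$
Since $K$ is analytic near $W\times W$, the function $V$ is definable.

### Step 1. Uniform control of the likelihood

Put $L(z,w)=\ell(z,w^*)-\ell(z,w)$, $K=K(w^*,w)$ and $K_n=\frac1n\sum_iL(z_i,w)$. Apply Lemma 1 to the map $(w^*,w)\mapsto L$. The space $B$ has norm $\operatorname{ess\,sup}|g|/\Gamma$ and is embedded in $L^2(\nu)$. The map is analytic by Cauchy's estimates. We obtain $|L|\lesssim\|L\|\Gamma$.

Since $K=\mathbb E(e^{-L}-1+L)$ and $|L|\le2\Gamma$,
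$$\int L^2e^{-3\Gamma}d\nu\le2K\le\int L^2e^{3\Gamma}d\nu\lesssim\|L\|^2.$$
The Cauchy–Schwarz inequality now gives $\|L\|^4\lesssim K\|L\|^2$. Hence $K\asymp\|L\|^2$.

With the $G_j$ of Lemma 1, set
$$\Xi_n=C\sum_j\Bigl|n^{-1/2}\sum_i\bigl(G_j(z_i)-\mathbb EG_j\bigr)\Bigr|.$$
Every moment of $\Xi_n$ is uniformly bounded, by the Minkowski and Marcinkiewicz–Zygmund inequalities. We have
$$|L|\lesssim\Gamma\sqrt K,\qquad|K_n-K|\le\Xi_n\sqrt{K/n}.\tag{3}$$
By continuity in $w$, these hold almost surely for all $w$ at once.

Since $K_n(\hat w)\le0$, (3) gives $K(w^*,\hat w)\le\Xi_n^2/n$. This proves the assertion on maximum likelihood.

### Step 2. Reduction to a definable function

The infimum over $w^*$ of the inradius of $\{w\in W:|w-w^*|\le\varepsilon\}$ is subanalytic in $\varepsilon$, and positive by (A1). It is therefore at least a power of $\varepsilon$ for small $\varepsilon$. As $K\lesssim|w-w^*|^2$, we get $v(w^*,t)\lesssim\log(1/t)$ for $t\le1/2$.

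The function $v$ is lower semicontinuous in $t$. Let
$$\Phi(\beta)=\min_{t\ge0}\{\beta t+v(w^*,t)\},$$
let $t(w^*,\beta)$ be the largest minimizer, and put
$$\rho(\beta)=\sup_{w^*}\beta\,t(w^*,\beta).$$
Then $\rho$ is definable, and both $\Phi$ and $\rho$ are $O(\log\beta)$. We claim:
$$R\text{ is bounded if }\rho\text{ is bounded, and otherwise }R(n)\sim\rho(n).\tag{4}$$

Let $Z(\beta)=\int e^{-\beta K}\psi\,dw\asymp\beta\int_0^\infty e^{-\beta t}V\,dt$. For $0<\beta'<\beta$,
$$e^{-\Phi(\beta)}\lesssim Z(\beta)\lesssim\frac{\beta}{\beta-\beta'}e^{-\Phi(\beta')}.$$
Put $T=nK$, fix $0<\eta<1/4$, and let $\beta_\pm=(1\pm\eta-2\eta^2)n$. By (3), $|nK_n-T|\le\eta^2T+\Xi_n^2/(4\eta^2)$. Jensen's inequality gives
$$\begin{aligned}\pm\eta\langle T\rangle_n&\le\frac{\Xi_n^2}{2\eta^2}+\log\frac{Z((1\mp\eta-\eta^2)n)}{Z((1+\eta^2)n)}\\&\le C_\eta(1+\Xi_n^2)+\Phi((1+\eta^2)n)-\Phi(\beta_\mp).\end{aligned}$$
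For all positive $\beta,\beta'$ we have $\Phi(\beta')-\Phi(\beta)\le(\beta'-\beta)t(w^*,\beta)$. Therefore
$$(1-3\eta)\,n\,t(w^*,\beta_+)-C_\eta\le\mathbb E\langle T\rangle_n\le(1+3\eta)\,n\,t(w^*,\beta_-)+C_\eta.\tag{5}$$

Similarly, $\log\langle e^{T/2}\rangle_n\le\Xi_n^2-\log Z(3n/2)\le\Xi_n^2+C\log n$. The resulting exponential tail bound for $T$ yields
$$\mathbb E\langle K^{3/2}\rangle_n\lesssim(\log n/n)^{3/2}=o(1/n).$$

We now compare $nG$ with $\mathbb E\langle T\rangle_n$. Evaluate $L$ at a new sample $z_{n+1}$, so that $\langle X\rangle_{n+1}=\langle Xe^{-L}\rangle_n/\langle e^{-L}\rangle_n$. For $0\le\tau\le1$, the posterior tilted by $e^{-\tau L}$ has density at most $e^{4\Gamma}$ with respect to the posterior. Taylor's formula in $\tau$, together with (3) and Hölder's inequality, gives
$$\begin{aligned}-\log\langle e^{-L}\rangle_n&=\langle L\rangle_n-\tfrac12\mathrm{Var}_n(L)+\text{error},\\ \langle L\rangle_{n+1}&=\langle L\rangle_n-\mathrm{Var}_n(L)+\text{error},\\ \langle K\rangle_{n+1}&=\langle K\rangle_n+\text{error}.\end{aligned}$$
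Here $\mathrm{Var}_n$ is the posterior variance, and each error is at most $Ce^{C\Gamma(z_{n+1})}\langle K^{3/2}\rangle_n$ in absolute value.

We have $\mathbb E\langle L\rangle_n=\mathbb E\langle K\rangle_n$. By symmetry of the samples, $\mathbb E\langle L\rangle_{n+1}=\mathbb E\langle K_{n+1}\rangle_{n+1}$. Eliminating the variance,
$$G(n,w^*)=\mathbb E\langle K\rangle_n-\tfrac12\mathbb E\langle K-K_{n+1}\rangle_{n+1}+o(1/n).$$
By (3), the middle term is $O\bigl((\mathbb E\langle K\rangle_{n+1}/n)^{1/2}\bigr)$. Thus
$$nG(n,w^*)=\mathbb E\langle T\rangle_n+O\bigl(1+\sqrt{\mathbb E\langle T\rangle_n}\bigr).$$
Take suprema over $w^*$ in (5). If $\rho$ is bounded, so is $R$. Otherwise use (2) and let $\eta\to0$. This proves (4).

### Step 3. Jumps of the volume

**Lemma 4.** *Fix $A>1$. Suppose that for every small $t$ some $w^*$ satisfies $v(w^*,t)-v(w^*,At)\ge J(t)$, where $J(t)\to\infty$ as $t\to0$. Then $\rho(1/t)\ge(1-o(1))J(t)/A$.*

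*Proof.* Take $\beta=(J-1)/(At)$. For $t'\le t$,
$$\beta t'+v(w^*,t')\ge v(w^*,t)>\beta At+v(w^*,At).$$
So $t'$ is not a minimizer, and $\rho(\beta)\ge\beta t=(J-1)/A$. Since $J\lesssim\log(1/t)$, we have $\log\beta\sim\log(1/t)$. Apply (2). ∎

Define
$$D(\beta)=\sup_{w^*}\{v(w^*,1/\beta)-v(w^*,2/\beta)\}.$$
This function is definable, and $0\le D\lesssim\log\beta$. If $D\to\infty$, Lemma 4 gives $\rho\gtrsim D$.

Conversely, suppose $\rho\to\infty$. Choose $w^*$ such that $t=t(w^*,\beta)$ satisfies $\beta t\ge\rho(\beta)/2$. Comparing the minimizer $t$ with $t/2$ gives $\beta t/2\le D(2/t)$. Also $\log(2/t)\sim\log\beta$. Hence $D\to\infty$ and $\rho\lesssim D$ by (2).

So $\rho$ and $D$ are both bounded, or both tend to infinity with $\rho\asymp D$.

### Step 4. Only iterated logarithms occur

Let $\mathcal O\subset\mathcal F$ be the bounded germs, and write $\lg x=\log(1+|x|)$. The next lemma says that an order of growth other than an iterated logarithm can be doubled while $\log\beta$ stays fixed. It was suggested by Semenov's analysis of addition with an exponential function [17], although no result of [17] is used.

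**Lemma 5.** *Let $D\in\mathcal F$ satisfy $1\ll D\ll\log\beta$, and suppose that $D\asymp\log_k\beta$ for no $k$. Let $s_0,\dots,s_l\in\mathcal F$. Then there is a real vector space $E\subset\mathcal F$ containing $\mathcal O$, $D$, $\log\beta$, all $s_j$ and all $\lg s_j$, and an order preserving linear map $\varphi:E\to\mathcal F$, such that $\varphi$ is the identity on $\mathcal O$ and*
$$\varphi(\log\beta)=\log\beta,\qquad\varphi(D)=2D,\qquad\varphi(\lg s_j)=\lg\varphi(s_j)+O(1).$$

*Proof.* Suppose $E\supset\mathcal O$ and $\dim E/\mathcal O<\infty$. The positive unbounded elements of $E$ fall into finitely many classes under $\asymp$, and any system of representatives is a basis of $E/\mathcal O$. Indeed, representatives of distinct classes are independent. Moreover, subtracting a suitable multiple of a representative lowers the class of an element or makes it bounded.

Choose $k$ with $\log_k\beta\ll D$. Start with the span of $\mathcal O$, $D$, the $s_j$, the $\lg s_j$, and $\log_1\beta,\dots,\log_k\beta$. Let $g$ represent its largest class. Repeatedly adjoin $\log e$ for all elements $e\gtrsim D$.

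Modulo $\mathcal O$, $\log e$ depends only on the class of $e$. So each round adds finitely many dimensions, and only the classes created in the preceding round contribute. By induction, the classes created in round $j$ are $\lesssim\log_jg$, which is $\ll D$ for large $j$. The process therefore stops at a space $E$ with $\dim E/\mathcal O<\infty$, such that $\log e\in E$ whenever $e\in E$ and $e\gtrsim D$.

Choose representatives $e_1\ll\cdots\ll e_r$ that include $\log_1\beta,\dots,\log_k\beta$ and $D=e_p$. This is possible by the hypothesis on $D$. Let $\varphi$ be the identity on $\mathcal O$, and define successively
$$\varphi(e_i)=e_i\ \ (i<p),\qquad\varphi(e_p)=2e_p,\qquad\varphi(e_i)=\exp\varphi(\log e_i)\ \ (i>p).$$
The last definition makes sense because $\log e_i\ll e_i$, so $\log e_i$ lies in the span of $\mathcal O,e_1,\dots,e_{i-1}$.

We claim that $1\ll\varphi(e_1)\ll\cdots\ll\varphi(e_r)$. This is clear up to index $p$. Suppose it holds up to $i-1\ge p$. Then $\varphi$ preserves order and unboundedness on the span of $\mathcal O,e_1,\dots,e_{i-1}$. Hence
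$$\log\varphi(e_i)-\log\varphi(e_{i-1})=\varphi(\log e_i-\log e_{i-1})+O(1)\to\infty.$$
This proves the claim, so $\varphi$ preserves order on $E$.

By descending induction on $j\le k$, the map $\varphi$ fixes $\log_j\beta$. Finally, the assertion on $\lg s_j$ is trivial if $s_j$ is bounded. If $|s_j|\asymp e_i$, then $|\varphi(s_j)|\asymp\varphi(e_i)$, and both $\varphi(\lg s_j)$ and $\lg\varphi(s_j)$ equal $\log\varphi(e_i)+O(1)$. ∎

Apply Lemma 2 to $V(w^*,1/\beta)$ and $V(w^*,2/\beta)$. Partition $W\times[2,\infty)$ into finitely many subanalytic pieces on which each $g_i$ is positive or identically zero, and discard the zero terms. On a piece, let $s(w^*,\beta)=(s_0,\dots,s_l)$ list the logarithms of $\beta$ and of all the $g_i$ and $h_{ij}$, with $s_0=\log\beta$.

The logarithm of a finite sum is the largest logarithm of a term, up to $O(1)$. Thus
$$v(w^*,1/\beta)-v(w^*,2/\beta)=\Theta(s)+O(1),\qquad\Theta(s)=P(s,\lg s_0,\dots,\lg s_l),$$
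where $P$ is a difference of two maxima of linear forms. In particular $\Theta$ is Lipschitz.

Suppose that $D\to\infty$ and that $D\asymp\log_k\beta$ for no $k$. Choose a definable $w^*(\beta)$ attaining $D(\beta)$ within $1$. It eventually stays in one piece. By Lemma 3 and definable choice, one of the polyhedra $\Pi$ for this piece contains a germ $s\in\mathcal F^{l+1}$ with
$$s_0=\log\beta+O(1),\qquad\Theta(s)=D+O(1).$$

Apply Lemma 5 and put $s'=\varphi(s)$. The map $\varphi$ is linear, preserves order and fixes constants. Hence it preserves the inequalities defining $\Pi$ and commutes with $P$. Therefore
$$s'\in\Pi,\qquad s_0'=\log\beta+O(1),\qquad\Theta(s')=2D+O(1).$$
By Lemma 3 again, for each large $\beta$ the piece has a point $(w',\beta')$ with $s(w',\beta')=s'(\beta)+O(1)$. Then $\beta'\asymp\beta$ and $D(\beta')\ge2D(\beta)-O(1)$. This contradicts (2).

Thus $\rho$ is bounded or $\rho\asymp\log_k\beta$ for some $k$. In the latter case the definable function $\rho/\log_k\beta$ has a limit $\kappa\in(0,\infty)$. Since $\rho$ does not involve $\psi$, (4) completes the proof. ∎

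## 5 Proof of Main Theorem 2

The case $k=1$ follows from Main Theorem 3. Let $k=l+1\ge2$.

Take boxes $W_0,\dots,W_l$, translated to be disjoint, with coordinates $\xi_0,\xi_1,\xi_1',\dots,\xi_l,\xi_l'$. All coordinates range over $[-1,1]$, except that $\xi_0\in[0,1]$ on $W_0$. On $W_0$ define the mean by
$$f=(f_0,\dots,f_l)=(\xi_0,\ \xi_1\xi_1',\ \dots,\ \xi_l\xi_l').$$
On $W_j$, $j\ge1$, use the same formula with two changes: $f_j=\xi_j$ and, if $j<l$, $f_{j+1}=(\xi_{j+1}\xi_{j+1}')^3$. With the uniform prior, (A1) and (A2) hold, and $K=|f(w)-f(w^*)|^2/2$.

Let $\mu_j$ be the image under $f$ of Lebesgue measure on $W_j$. Let $\bar\mu$ be defined like $\mu_0$, but with $\xi_0\in[-1,1]$. The measures $\bar\mu,\mu_1,\dots,\mu_l$ are products of measures on $[-1,1]$ with densities proportional to
$$1,\qquad\log(1/|y|),\qquad|y|^{-2/3}\log(1/|y|).$$

Let $Q$ be the cube with center $y\in[-1,1]^{l+1}$ and radius $\varepsilon=\beta^{-1/2}$. Its mass under each of these measures changes by a bounded factor when $\varepsilon$ is multiplied by a constant. Put $s_j=1+\log(1/\max(|y_j|,\varepsilon))$. Integrating the three densities gives
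$$\frac{\bar\mu(Q)}{\sum_{j\ge1}\mu_j(Q)}\lesssim S(y):=\min\bigl\{s_1e^{-2s_2/3},\ \dots,\ s_{l-1}e^{-2s_l/3},\ s_l\bigr\},$$
and the two sides are comparable when all $|y_j|\le1/2$.

Hence $V(w^*,2/\beta)/V(w^*,1/\beta)\lesssim1+S(y)$ for $y=f(w^*)$. The reverse inequality holds when $y_0=-3\varepsilon/2$ and all $|y_j|\le1/2$. In that case the ball of radius $\sqrt2\,\varepsilon$ has $\mu_0$-mass zero, while the ball of radius $2\varepsilon$ has $\mu_0$-mass comparable to $\bar\mu(Q)$.

If $S(y)\ge1$, then $s_{j+1}\le\frac32\log s_j$ for all $1\le j<l$. Since $s_1\lesssim\log\beta$, this gives $S(y)\lesssim\log_l\beta$. The choice $y_1=0$ and $s_{j+1}=\log s_j$ attains this order.

Therefore $D(\beta)=\log_{l+1}\beta+O(1)$. By Section 4, $R(n)\sim\kappa\log_kn$ for some $\kappa>0$. ∎

## 6 Proof of Main Theorem 3

Here $\|\cdot\|$ is the norm of $L^2(q)$, so $K=\|f_w-f_{w^*}\|^2/2$. Let $m=M+N-1$, the dimension of the manifold of $M\times N$ matrices of rank one. Fix unit vectors $e\in\mathbb R^M$ and $\omega_0\in\mathbb R^N$, and put $Y_0=e\otimes\omega_0$.

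Apply Lemma 1 to $f_w-f_{w^*}$. For $B$ take the bounded holomorphic functions on a thin convex complex neighborhood of a real ball, centered at $0$, that contains the support of $q$. The embedding in $L^2(q)$ is injective because $q$ is a density. All odd Taylor coefficients of $\tanh$ are nonzero, so Cauchy's estimates at $x=0$ give
$$\Bigl|\sum_ia_iP(b_i)-\sum_ia_i^*P(b_i^*)\Bigr|\lesssim\|f_w-f_{w^*}\|\tag{6}$$
uniformly over odd polynomials $P$ with bounded degree and coefficients. In particular, $P$ may depend on $w$ and $w^*$.

### (a) One hidden unit

Put $Y=a\otimes b$, $s=|Y|$, $r=|b|^2$ and $\gamma=(N-M)/2$. The parameter region is $s^2\le r\le1$. Lebesgue measure is proportional to $s^{M-1}r^{\gamma-1}ds\,dr$ times the uniform measures on the directions of $a$ and $b$. We have
$$\|f_w-f_{w^*}\|\asymp|Y-Y^*|+s^*|r-r^*|.$$
The lower bound is (6) for the components of $b$ and $|b|^2b$. The upper bound holds because $f_w$ is smooth in $(Y,r)$ for $Y\ne0$, $0\le r\le1$, and homogeneous of degree one in $Y$.

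**Upper bounds.** For $0<\varepsilon\le1$ put $\sigma=\max(s^*,\varepsilon)$, $\vartheta=\varepsilon/\sigma$, and
$$A(\varepsilon)=\sigma^M\vartheta^{m+1}(r^*+\vartheta)^{\gamma-1},\qquad\Lambda(\varepsilon)=\begin{cases}1&N>M,\\1+\log(1/\varepsilon)&N=M,\\\varepsilon^{N-M}&N<M.\end{cases}$$
We claim that
$$A(\varepsilon)\lesssim\mathrm{Vol}\{|Y-Y^*|\le\varepsilon,\ |r-r^*|\le\vartheta\}\lesssim\Lambda(\varepsilon)A(\varepsilon).\tag{7}$$

The ball $|Y-Y^*|\le\varepsilon$ has measure comparable to $\sigma^M\vartheta^m$ for the weight $s^{M-1}$. The parameter region contains a fixed fraction of the box in (7) on which $s\asymp\sigma$ and $r\asymp r^*+\vartheta$. To find it, move $r$ upward if $r^*\le1/2$. Otherwise move $r$ downward, and also move $s$ downward if $s^*>1/2$. This proves the lower bound.

The upper bound is immediate if $r^*\ge2\vartheta$. If $r^*<2\vartheta$, integrate over $s^2\le r\le3\vartheta$ and average over $Y$. In the three cases the result is at most a constant times $\vartheta^\gamma$, $1+\log(1/\sigma)$ and $\sigma^{2\gamma}$. The last case uses $M-1+2\gamma=N-1\ge0$. Each quantity is at most $\Lambda(\varepsilon)\vartheta^\gamma$, which proves (7).

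Multiplying $\varepsilon$ by $u\ge1$ changes $A$ by at most a fixed power of $u$. Hence, for $t\le1$ and $u\ge1$,
$$v(w^*,t)-v(w^*,ut)\le\log\Lambda(\sqrt t)+C\log u+C.$$
If $u=\beta t(w^*,\beta)\ge1$, comparing the minimizer with $1/\beta$ gives $u\le\log\Lambda(\beta^{-1/2})+C\log u+C$. So $\rho$ is bounded when $N>M$. Otherwise
$$\rho(\beta)\le(1+o(1))\log\Lambda(\beta^{-1/2}).\tag{8}$$

**Lower bounds.** Let $N\le M$, and take $f_{w^*}=\tau g$ with $g=e\tanh(\omega_0\cdot x/2)$ and $\tau\to0$. The orthogonal projection of $g$ on the linear maps is $Y_gx$, where $Y_g$ has rank one. It is nonzero because $g$ has positive inner product with $Y_0x$. Put $\Delta=\|g-Y_gx\|>0$ and fix $0<\eta<1$. Note that $\|f_w-Yx\|\lesssim sr$.

If $\|f_w-\tau g\|\le(1-\eta)\tau\Delta$, then $s\lesssim\tau$ and $\|f_w-Yx\|\ge\eta\tau\Delta$. Thus $r\ge c_\eta$ and $|a|\le C_\eta\tau$. These parameters have volume $O(\tau^M)$.

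For a small constant $c$, the parameters with $|Y-\tau Y_g|\le c\tau$ and $s^2\le r\le c$ satisfy $\|f_w-\tau g\|\le(1+\eta)\tau\Delta$. Their volume is comparable to $\tau^M\Lambda(\tau)$.

Apply Lemma 4 with ratio $(1+\eta)^2/(1-\eta)^2$ and let $\eta\to0$. This shows that (8) is an asymptotic equality. Now (4) proves (a).

### (b) Two or more hidden units

We construct true parameters depending on $\delta\to0$, and a scale $\varepsilon$ equal to a power of $\delta$, such that
$$\mathrm{Vol}\{\|f_w-f_{w^*}\|\le C\varepsilon\}\gtrsim\delta^{-1}\,\mathrm{Vol}\{\|f_w-f_{w^*}\|\le c\varepsilon\}\tag{9}$$
for constants $C>c>0$. We call these sets the large ball and the small ball. Lemma 4 then gives $\rho\gtrsim\log\beta$, so $k=1$ in Main Theorem 1.

**Reduction to two units.** For $i\ge3$ put $a_i^*=e/2$, and choose fixed $b_i^*$ with distinct norms in $(1/2,1)$. The first two true units will satisfy $|a_i^*||b_i^*|\to0$.

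Let $w$ lie in the small ball and fix $i\ge3$. Apply (6) to
$$(b\cdot b_i^*)\prod_{b'}|b-b'|^2|b+b'|^2,$$
where $b'$ runs over $b_1,\dots,b_H$ and the $b_j^*$ with $j\ge3$, $j\ne i$. It follows that some $\pm b_j$ is within $o(1)$ of $b_i^*$. Permutations and sign changes of units preserve $f_w$ and volume. Up to a constant factor in volume, we may therefore assume $b_i=b_i^*+o(1)$ for all $i\ge3$. Put
$$Q(b)=\prod_{i\ge3}\Bigl(1-\frac{|b|^6}{|b_i|^6}\Bigr)\Bigl(1-\frac{|b|^6}{|b_i^*|^6}\Bigr).$$
Then $Q(b)=1+O(|b|^6)$, and $Q\asymp1$ for $|b|\le3/8$. By (6),
$$\sum_{i=1}^2a_iQ(b_i)P(b_i)=\sum_{i=1}^2a_i^*Q(b_i^*)P(b_i^*)+O(c\varepsilon),\tag{10}$$
with a constant independent of $c$.

We shall show that (10) confines the first two units to a set of volume $O(S)$, independent of $Q$, on which they contribute $o(1)$ to $f_w$.

The functions $\tanh(b_i^*\cdot x)$ and $x_j\tanh'(b_i^*\cdot x)$, $i\ge3$, are linearly independent. Indeed, a relation would give a linear relation among the values and gradients of all odd polynomials at the $b_i^*$, which Hermite interpolation excludes. It follows that $a_i=a_i^*+o(1)$ for $i\ge3$, and that the map from these units to $L^2(q)$ is locally bi-Lipschitz. For fixed first two units, the other units thus lie in a set of diameter $O(\varepsilon)$. So the small ball has volume $O(S\varepsilon^{(M+N)(H-2)})$.

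We shall also find a set of volume $\gtrsim S'$ on which the first two units reproduce their true contribution within $O(\varepsilon)$. The large ball then has volume $\gtrsim S'\varepsilon^{(M+N)(H-2)}$. It remains to arrange $S'/S\ge\delta^{-1}$.

Use the scaled coordinates
$$Y_i=a_i\otimes b_i/\delta,\qquad r_i=|b_i|^2/\delta^2 .$$
The constraint $|a_i|\le1$ reads $|Y_i|^2\le r_i$. Where $|Y_i|\asymp r_i\asymp1$, we have $da_i\,db_i\asymp\delta^NdY_i\,dr_i$, with $dY_i$ the $m$-dimensional measure on matrices of rank one.

**(I) The case $N\le M+1$.** Take
$$\varepsilon=\delta^3,\qquad(a_1^*,b_1^*)=(e/2,\,2\delta\omega_0),\qquad(a_2^*,b_2^*)=(\delta^3e,\,\omega_0/4).$$
These two units contribute $\delta Y_0x+O(\delta^3)$.

*Small ball.* In (10) use $P=(b\cdot\omega_0)|b|^4\prod_{j=1}^2|b-b_j|^2|b+b_j|^2$. The left side vanishes and the first true unit contributes $O(\delta^5)$. So $P(b_2^*)=O(c+\delta^2)$. For small $c$, one unit, say the second, therefore satisfies $1/8\le|b_2|\le3/8$.

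Next use the components of $b$ and $|b|^2b$, multiplied by $Q_2(b)=(1-|b|^6/|b_2|^6)(1-|b|^6/|b_2^*|^6)$. With $\tilde Y_1=Q(b_1)Q_2(b_1)Y_1$ we get
$$\tilde Y_1=Y_0+O(\delta^2),\qquad r_1\tilde Y_1=O(1).$$
Thus $r_1\lesssim1$ and $Y_1=Y_0+O(\delta^2)$. Also $r_1\ge|Y_1|^2\gtrsim1$. Finally, (10) for the components of $b$ gives $a_2=O(\delta^3)$. We may take
$$S=\delta^{N+2m+3M}.$$

*Large ball.* Let $r_1,r_2\in[9,16]$. Let $Y_2=(\tau e+h)\otimes\omega$, where $\tau\in[1/4,1/2]$, $h\perp e$, $|h|\le\delta^2$, and $\omega$ is any unit vector. Let $Y_1$ be a matrix of rank one within $\delta^2$ of $e\otimes(\omega_0-\tau\omega)$. These parameters lie in $W$ and contribute $\delta Y_0x+O(\delta^3)$. We may take
$$S'=\delta^{2N+2(M-1)+2m}.$$
Hence $S'/S=\delta^{N-M-2}\ge\delta^{-1}$.

**(II) The case $N\ge M+2$.** Take
$$\varepsilon=\delta^5,\qquad a_1^*=a_2^*=3e/4,\qquad b_1^*=\delta\omega_0,\qquad b_2^*=2\delta\omega_0.$$

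*Small ball.* Put $\tilde Y_i=Q(b_i)Y_i$. For the components of $|b|^{2j}b$ and small $\delta$, (10) reads
$$r_1^j\tilde Y_1+r_2^j\tilde Y_2=\tfrac94p_jY_0+O(c\delta^{4-2j}),\qquad(p_0,p_1,p_2)=(1,3,11).\tag{11}$$
Combine the three equations with coefficients $r_1r_2$, $-(r_1+r_2)$ and $1$. The left side vanishes. Since $r_i\le\delta^{-2}$, we obtain
$$(3-r_1)(r_2-3)=2+O(c).$$
For small $c$ we may assume that $r_1<3<r_2$ and that this product is at least $1$. Then $r_2-r_1\ge2$, and the first two equations of (11) give
$$\tilde Y_1=\frac94\,\frac{r_2-3}{r_2-r_1}Y_0+O(\delta^2),\qquad\tilde Y_2=\frac94\,\frac{3-r_1}{r_2-r_1}Y_0+O(\delta^2).$$

Now $|\tilde Y_1|\le\sqrt3+o(1)$ and $4\sqrt3/9<4/5$. Hence $(r_2-3)/r_2\le4/5$, that is, $r_2\le15$. It follows that $3-r_1\ge1/12$ and $r_2-3\ge1/3$. Thus $|Y_i|\asymp r_i\asymp1$ and $\tilde Y_i=Y_i+O(\delta^6)$.

Given $r_1$ and $r_2$, the matrix $Y_2$ is determined within $O(\delta^2)$. By (11) with $j=0$, $Y_1$ is then determined within $O(\delta^4)$. We may take
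$$S=\delta^{2N+6m}.$$

*Large ball.* Let $Y_2=(\tau_2e+h)\otimes\omega$, where $\omega$ is a unit vector and
$$\tau_2\in[1,5/4],\quad h\perp e,\quad|h|\le\delta^3,\quad|\omega-\omega_0|\le\delta,\quad|r_2-3|\le\delta.$$
Put $\tau_1=9/4-\tau_2$ and $u=\frac94\omega_0-\tau_2\omega$. Since $u/|u|=\omega+O(\delta)$,
$$\tfrac94Y_0-Y_2=(|u|e-h)\otimes u/|u|+O(\delta^4).$$
Choose $Y_1$ of rank one within $\delta^4$ of the rank one matrix on the right. Choose $r_1$ with $|\sum_i\tau_i(r_i-3)|\le\delta^2$. These parameters lie in $W$, because $5/4<\sqrt3$. The linear term of their contribution agrees with the true one within $O(\delta^5)$.

The cubic term of a unit is determined by $a\otimes b^{\otimes3}=\delta^3\Psi(Y,r)$, where $\Psi(Y,r)=rY\otimes Y^{\mathsf T}Y/|Y|^2$. This map is smooth for $Y\ne0$ and homogeneous of degree one in $Y$. Both points $(Y_i/\tau_i,r_i)$ are within $O(\delta)$ of $(Y_0,3)$, and their mean with weights $\tau_i$ is within $O(\delta^2)$ of it. Taylor's formula gives
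$$\sum_i\Psi(Y_i,r_i)=\tfrac94\Psi(Y_0,3)+O(\delta^2)=\tfrac{27}4\,e\otimes\omega_0^{\otimes3}+O(\delta^2).$$
So the cubic term also agrees with the true one within $O(\delta^5)$. The higher terms are $O(\delta^5)$.

The choices of $h$, $\omega$, $r_2$, $Y_1$ and $r_1$ give
$$S'=\delta^{2N}\cdot\delta^{3(M-1)}\cdot\delta^{N-1}\cdot\delta\cdot\delta^{4m}\cdot\delta^2.$$
Hence $S'/S=\delta^{M-N+1}\ge\delta^{-1}$.

This proves (9) for all $M$ and $N$, and completes the proof. ∎

## 7 Conclusion

For compact analytic models satisfying (A1) and (A2), the worst-case Bayesian generalization error is $O(1/n)$ or asymptotic to $\kappa(\log_kn)/n$, and every $k$ occurs. The pair $(k,\kappa)$ describes the case of an unknown truth, as the maximum pole of the zeta function describes a fixed truth.

For the three layered networks considered here, any two hidden units already force a loss of order $\log n$ relative to maximum likelihood in the worst case. The posterior prefers a set of parameters of large volume even when the truth lies slightly outside the functions that this set represents. Changing the prior within the class of densities bounded above and below does not even change the leading constant.

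Several questions remain. We have not computed $\kappa$ for $H\ge2$. Case (II) uses the bound on the output weights, so other parameter sets need a separate argument. Our examples with $k\ge3$ have disconnected parameter sets. Normal mixtures are not covered, because they do not satisfy (A2).
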